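# Approximately $k$-Submodular in Every Orthant

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone function is $k$-submodular exactly when it is submodular in every orthant. We ask whether this remains true for the two approximate notions of Zheng, Chan, Loukides and Li, and show that it fails for both. Let $k\ge2$ and $K=\frac{1+\varepsilon}{1-\varepsilon}$. If a function is $\varepsilon$-approximately submodular in every orthant, its worst-case multiplicative distance from the monotone $k$-submodular functions is exactly $kK^3$, for every $0<\varepsilon<1$. The distance is therefore $1$ at $\varepsilon=0$ but tends to $k$ as $\varepsilon\to0$. If the hypothesis holds whenever each element is restricted to $m<k$ labels, the exact distance is $\frac kmK^3$. For approximately diminishing returns, the corresponding distance is doubly exponential in the size of the ground set. Nevertheless, the greedy guarantees under size constraints need only the orthant-wise hypothesis.

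## 1 Introduction

A $k$-submodular function [9] evaluates $k$ disjoint subsets of a ground set $V$ of $n$ elements. Equivalently, it evaluates *assignments*, which give each element a label in $[k]$ or leave it blank. Fixing one permitted label for each element gives an *orthant*, on which the function is an ordinary set function. Ward and Živný [16] proved that a monotone function is $k$-submodular if and only if all $k^n$ of these set functions are submodular.

Zheng, Chan, Loukides and Li [17] introduced two relaxations for noisy objectives. They call $F$ *$\varepsilon$-approximately $k$-submodular* ($\varepsilon$-AS) if some monotone $k$-submodular $f$ satisfies
$$(1-\varepsilon)f\le F\le(1+\varepsilon)f .$$
They say that $F$ has *$\varepsilon$-approximately diminishing returns* ($\varepsilon$-ADR) if these inequalities hold between the marginal gains of $F$ and $f$. We call $f$ a *witness*.

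Both definitions require a single witness for the whole domain. The Ward–Živný theorem suggests allowing each orthant its own witness. The two conventions agree when $\varepsilon=0$, which raises two questions.

> **Q1.** *If every orthant has a witness, how good a single witness must exist?*
>
> **Q2.** *Do the greedy guarantees require a single witness?*

**Applications.** In sensor placement with $k$ sensor types, an orthant fixes the type available at each location. In influence maximization with $k$ topics, it fixes the topic offered to each user. What remains is a subset selection problem, to which noise models for set functions [8] apply. Q1 asks whether justifying such a model for every choice of types justifies the $k$-submodular model.

**Our Contributions.** We call $F$ *$m$-locally* $\varepsilon$-AS or $\varepsilon$-ADR if it has a witness whenever each element is restricted to a list of $m$ labels. Orthants correspond to $m=1$, and the definitions of [17] to $m=k$. The *distortion* of $F$ is the best factor within which one monotone $k$-submodular function approximates its values, or its marginal gains. Throughout, $0<\varepsilon<1$ and
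$$K=\frac{1+\varepsilon}{1-\varepsilon}.$$
Table 1 summarizes the results.

| Local hypothesis | Worst distortion | Greedy, total size | Greedy, individual sizes |
|---|---|---|---|
| $\varepsilon$-AS | exactly $\frac kmK^3$ (values) | $\frac1{2+O(\varepsilon B)}$ | $\frac1{3+O(\varepsilon B)}$ |
| $\varepsilon$-AS, $F$ monotone | exactly $\frac kmK^2$ (values) | $\frac1{2+O(\varepsilon B)}$ | $\frac1{3+O(\varepsilon B)}$ |
| $\varepsilon$-ADR | $K^{2^{\Theta(n)}}$ (marginal gains) | $\frac{1-\varepsilon}2$ | $\frac{1-\varepsilon}{3+\varepsilon}$ |

*Table 1: Results for fixed $1\le m<k$. Here $B$ is the total budget, and the $O(\varepsilon B)$ bounds assume $\varepsilon\le1/2$.*

Our main result is the lower bound in the first row. It shows that averaging the local witnesses is optimal in the worst case, including the power of $K$. For example, when $k=2$ and $\varepsilon$ is arbitrarily small, a function can be $\varepsilon$-approximately submodular in every orthant without being $\frac13$-AS. The local classes form a strict hierarchy in $m$, and the greedy algorithms retain their guarantees on the largest class.

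**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 answer Q1 for $\varepsilon$-AS and $\varepsilon$-ADR, and Section 6 answers Q2. Section 7 states what remains open. Deferred proofs are in the appendices.

## 2 Related Work

The orthant characterization is due to Ando, Fujishige and Naitoh [2] for $k=2$ and to Ward and Živný [16] in general. Horel and Singer [8] studied maximization of approximately submodular set functions. Their definition was extended to $k$ labels in [17] and by Nguyen and Thai [12], in both cases with a single witness. We know of no earlier study of the orthant-wise version.

A related line of work starts from approximately satisfied inequalities. Kalton and Roberts [11] showed that approximately modular functions are close to modular ones, independently of $n$. Chierichetti, Dasgupta and Kumar [5] showed that the additive loss for submodularity grows polynomially with $n$. Our hypothesis already supplies an exact submodular function on each orthant, so the loss comes entirely from making these functions agree.

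In property testing, Seshadhri and Vondrák [15] found exponentially large minimal obstructions to extending a partial function submodularly. The long path in Section 5 is in the same spirit. Haris and Palit [7] observed that local repairs of orthant submodularity and of pairwise monotonicity can conflict. Our obstruction occurs even for monotone functions.

Our lower bound uses several known ideas. Lemma 4.2 is the usual second-moment bound from list decoding. Lemma 4.3 is a weighted form of the matroid construction of Balcan and Harvey [3]. Lemma 4.5 is a correlation-gap argument; compare [1, 4]. The logarithmic prices are inspired by the nearly additive maps of Ribe [14] and Kalton and Peck [10]. The new step combines these into local witnesses that agree on every overlap up to the permitted error (Lemma 4.4).

## 3 Preliminaries

We identify an assignment with its set of pairs (element, label) in $V\times[k]$. If $u\notin x$ and $x+u:=x\cup\{u\}$ is an assignment, we write $\Delta_uF(x)=F(x+u)-F(x)$. The objective $F$ is nonnegative, with $F(\emptyset)=0$.

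An *$m$-box* is a set $\Lambda\subseteq V\times[k]$ with exactly $m$ pairs at each element. A function $f$ on the assignments contained in $\Lambda$ is *admissible* if $f(\emptyset)=0$ and
$$\Delta_uf(x)\ge\Delta_uf(y)\ge0\qquad\text{for }x\subseteq y,$$
whenever both gains are defined. It suffices to check the first inequality on *squares*, that is, for $y=x+v$.

By [16, Theorem 7], a nonnegative function is $k$-submodular if and only if it is submodular in every orthant and pairwise monotone. Monotonicity implies pairwise monotonicity. Hence the admissible functions on an $m$-box are, after renaming labels, exactly the normalized monotone $m$-submodular functions.

Multiplying witnesses by $1+\varepsilon$ puts our definitions in the following form.

**Definition 3.1.** $F$ is *$m$-locally $\varepsilon$-AS* if every $m$-box $\Lambda$ has an admissible $f_\Lambda$ with $F\le f_\Lambda\le KF$ on $\Lambda$. It is *$m$-locally $\varepsilon$-ADR* if instead $\Delta F\le\Delta f_\Lambda\le K\Delta F$ on $\Lambda$.

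**Definition 3.2.** The *value distortion* of $F$ is the infimum of all $C$ such that $F\le f\le CF$ for some $f$ admissible on the whole domain. The *marginal distortion* is defined in the same way, using $\Delta F\le\Delta f\le C\Delta F$.

Thus an $\varepsilon$-AS function has value distortion at most $K$. A locally $\varepsilon$-ADR function is monotone and satisfies
$$\Delta_uF(y)\le K\,\Delta_uF(x)\qquad\text{for }x\subseteq y, \tag{1}$$
as the witness of any box containing $y+u$ shows.

We also use a standard sampling fact; see, for example, [6].

**Lemma 3.3.** *Let $f$ be admissible on a box containing the assignment $x$. If a random $y\subseteq x$ contains each pair of $x$ with probability $p$, then $\mathbb E f(y)\ge pf(x)$.*

*Proof.* Order the pairs of $x$, and let $x_{<u}$ consist of those before $u$. Diminishing returns gives $f(y)\ge\sum_{u\in y}\Delta_uf(x_{<u})$. Take expectations. ∎

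## 4 From Local to Global Witnesses: $\varepsilon$-AS

**Theorem 4.1.** *Let $1\le m<k$ and $0<\varepsilon<1$. Over all finite ground sets, the supremum of the value distortion of $m$-locally $\varepsilon$-AS functions is $\frac kmK^3$. Among monotone such functions, it is $\frac kmK^2$.*

### 4.1 The Upper Bound

*Proof of the upper bound.* Choose an $m$-box $\Lambda$ uniformly at random and set
$$g(x)=\mathbb E\,f_\Lambda(x\cap\Lambda).$$
Each map $x\mapsto f_\Lambda(x\cap\Lambda)$ is admissible on the whole domain, so $g$ is too.

Fix $x$ and an $m$-box $\Sigma\supseteq x$. By Lemma 3.3,
$$g(x)\ge\mathbb E F(x\cap\Lambda)\ge\frac1K\,\mathbb E f_\Sigma(x\cap\Lambda)\ge\frac{m}{kK}F(x).$$
In the other direction, $g(x)\le K\,\mathbb E F(x\cap\Lambda)$. This is at most $KF(x)$ if $F$ is monotone. In general it is at most $Kf_\Sigma(x)\le K^2F(x)$. The function $\frac{kK}m g$ gives both bounds. ∎

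### 4.2 The Lower Bound

We divide the ground set into cells. Each cell carries many nearly disjoint assignments, called *atoms*, and a box can contain an unusually large part of only a few of them. An atom will be cheap when it appears in one cell and expensive when it is repeated in all cells. Its price will rise so slowly with the number of repetitions that each box can treat it as fixed.

**Parameters.** Take $\delta\in(0,\frac12]$ small enough that
$$\kappa:=(1-\delta)K\ge1+\delta,\qquad \theta:=\frac mk+\delta\le1 .$$
Put $\beta=\theta/\kappa^2$ and $\tau=\lceil2/\beta\rceil$. Choose an integer $q\ge\max\{k,\tau/(\delta\beta)\}$ and put $R=q/\delta^2$. Finally, choose integers $s\ge2$ and $M$ with
$$\ln s\ge R/\delta^3,\qquad M\ge s^2/\delta^2 .$$

**One cell.** Let $W=[q]^M$. For $i\in[M]$, the $i$-th atom is the assignment
$$\omega_i=\{(z,z_i):z\in W,\ z_i\le k\}.$$
Write $\omega_J=\bigcup_{i\in J}\omega_i$. Measure subsets of $W\times[k]$ by $\mu(A)=q|A|/(k|W|)$. Then
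$$\mu(W\times[k])=q,\qquad\mu(\omega_i)=1,\qquad\mu(\omega_i\cap\omega_j)=1/q\quad(i\ne j). \tag{2}$$

Given prices $b_1,\dots,b_M$, write $b(J)=\sum_{i\in J}b_i$ and define the truncated covering cost
$$\operatorname{cov}_b(A)=\min\Big\{1,\ \min_{J\subseteq[M]}\big[b(J)+\mu(A\setminus\omega_J)\big]\Big\}.$$
The next two lemmas are proved in Appendix A.

**Lemma 4.2.** *For every $m$-box $\Lambda$ on $W$, at most $R$ indices $i$ satisfy $\mu(\omega_i\cap\Lambda)\ge\theta$.*

**Lemma 4.3.** *If all prices are at least $\beta$, there is a monotone submodular set function $h_b$ on $W\times[k]$ with $(1-\delta)\operatorname{cov}_b\le h_b\le\operatorname{cov}_b$.*

**Many cells.** Let $V=[s]\times W$. For $A\subseteq V\times[k]$, let $A_t\subseteq W\times[k]$ be its part in cell $t$.

Given an $m$-box $\Lambda$ on $V$, call $i$ *active in cell $t$* if $\mu(\omega_i\cap\Lambda_t)\ge\theta$. Let $r_i=r_i(\Lambda)$ count the cells in which $i$ is active. By Lemma 4.2,
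$$\frac1{s\ln s}\sum_ir_i\le\frac R{\ln s}\le\delta^3. \tag{3}$$
The prices in cell $t$ are
$$b_i(\Lambda,t)=\begin{cases}\beta+\dfrac{\ln r_i}{\ln s}&\text{if $i$ is active in cell $t$},\\[2mm] \kappa\beta&\text{otherwise}.\end{cases}$$
Set $G_\Lambda(\emptyset)=0$. For a nonempty assignment $x\subseteq\Lambda$, set
$$G_\Lambda(x)=\delta^2+\frac1s\sum_{t=1}^s\operatorname{cov}_{b(\Lambda,t)}(x_t).$$

Two boxes may price the same atom very differently. The key lemma says that their functions still nearly agree wherever both are defined.

**Lemma 4.4.** *If an assignment $x$ lies in two $m$-boxes $\Lambda$ and $\Lambda'$, then $G_\Lambda(x)\le\kappa\,G_{\Lambda'}(x)$.*

*Proof.* Assume $x\ne\emptyset$, and use primes for quantities belonging to $\Lambda'$. Fix a cell $t$, with price vectors $b$ and $b'$. Let $I_t$ be the set of indices active in this cell for both boxes. We claim that
$$\operatorname{cov}_b(x_t)\le\kappa\operatorname{cov}_{b'}(x_t)+\sum_{i\in I_t}\frac{r_i}{r_i'\ln s}. \tag{4}$$
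This is clear if $\operatorname{cov}_{b'}(x_t)=1$. Otherwise, take a set $J'$ attaining $\operatorname{cov}_{b'}(x_t)$, and treat each $i\in J'$ as follows.

- If $i$ is inactive for $\Lambda$, keep it. Its price is $b_i=\kappa\beta\le\kappa b_i'$.
- If $i$ is active for both boxes, keep it. Here $b_i-b_i'=\ln(r_i/r_i')/\ln s\le r_i/(r_i'\ln s)$.
- If $i$ is active only for $\Lambda$, discard it. Since $x_t\subseteq\Lambda_t'$, this uncovers measure at most $\mu(\omega_i\cap\Lambda_t')<\theta=\kappa b_i'$.

The retained indices prove (4). Each $i$ belongs to at most $r_i'$ of the sets $I_t$. Averaging (4) over $t$ and applying (3) therefore gives
$$G_\Lambda(x)-\delta^2\le\kappa\big(G_{\Lambda'}(x)-\delta^2\big)+\delta^3 .$$
The lemma follows because $\delta^3\le(\kappa-1)\delta^2$. ∎

**Test assignments.** Let $T_i$ place $\omega_i$ in every cell. Let $S$ be the random assignment that, independently in each cell, places a uniformly random atom with probability $\delta$ and otherwise leaves the cell blank. A global witness cannot value repetition much more than independent choices.

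**Lemma 4.5.** *If $f$ is admissible on the whole domain, then*
$$\mathbb E f(S)\ge\delta(1-\delta)\cdot\frac1M\sum_if(T_i).$$

The proof is in Appendix A.

*Proof of the lower bound in Theorem 4.1.* Taking extrema over $m$-boxes, define
$$F^-(x)=\frac1\kappa\max_{\Lambda\supseteq x}G_\Lambda(x),\qquad F^+(x)=\min_{\Lambda\supseteq x}G_\Lambda(x).$$
Lemma 4.4 gives $F^-\le F^+$.

Every $F$ between $F^-$ and $F^+$ is $m$-locally $\varepsilon$-AS. To see this, replace each $\operatorname{cov}_b$ in $G_\Lambda$ by $h_b$, and divide the whole function by $1-\delta$. The result $f_\Lambda$ is admissible, since the indicator of $x\neq\emptyset$ is monotone and submodular. On $\Lambda$ it satisfies
$$F\le G_\Lambda\le f_\Lambda\le\frac{G_\Lambda}{1-\delta}\le\frac{\kappa F}{1-\delta}=KF .$$

We next evaluate $T_i$. If $\Lambda\supseteq T_i$, then $i$ is active in all $s$ cells and its price exceeds $1$. A set $J\not\ni i$ covers $\omega_i$ at cost at least $\beta|J|+1-|J|/q\ge1$. So every cell contributes $1$, and
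$$F^+(T_i)\ge1. \tag{5}$$

Call an outcome of $S$ *good* if no atom is drawn in two cells. The other outcomes have total probability at most $s^2/(2M)\le\delta^2/2$. If $S$ is good and fills $\ell$ cells, cover each filled cell by its own atom, which is active in any box containing $S$. These atoms have distinct indices and $\ln r_i\le r_i$, so (3) gives
$$G_\Lambda(S)\le\delta^2+\frac{\beta\ell}s+\delta^3\qquad\text{for every }\Lambda\supseteq S. \tag{6}$$
Note also that $\mathbb E\ell=\delta s$ and that $G_\Lambda\le2$ always.

For the general bound, let $F=F^-$ on good outcomes and $F=F^+$ on all other assignments. No $T_i$ is good, so $F(T_i)\ge1$ by (5). By (6),
$$\mathbb EF(S)\le\delta(\beta/\kappa+3\delta).$$
If $F\le f\le CF$ with $f$ admissible on the whole domain, Lemma 4.5 yields
$$C\ge\frac{1-\delta}{\beta/\kappa+3\delta}=\frac{1-\delta}{\theta/\kappa^3+3\delta}.$$
This tends to $\frac kmK^3$ as $\delta\to0$.

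For the monotone bound, take $F=F^+$. It is monotone because each $G_\Lambda$ is monotone and a larger assignment lies in fewer boxes. Now $\mathbb EF(S)\le\delta(\beta+3\delta)$. Hence $C\ge(1-\delta)/(\theta/\kappa^2+3\delta)$, which tends to $\frac kmK^2$. ∎

**Corollary 4.6.** *For each $0<\varepsilon<1$, the classes of $m$-locally $\varepsilon$-AS functions decrease strictly as $m$ runs from $1$ to $k$.*

*Proof.* For $m<k$, every $m$-box lies in an $(m+1)$-box, which gives the inclusions. The worst distortions are $\frac kmK^3$ for $m<k$ and at most $K$ for $m=k$, so the classes are distinct. ∎

## 5 From Local to Global Witnesses: $\varepsilon$-ADR

For marginal gains, no bound independent of $n$ exists.

**Theorem 5.1.** *Let $1\le m<k$, $0<\varepsilon<1$ and $n\ge5$. Every $m$-locally $\varepsilon$-ADR function on $n$ elements has marginal distortion at most $K^{(k+1)^n}$. Some such function has marginal distortion at least $K^{2^{n-5}}$.*

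### 5.1 The Upper Bound

*Proof of the upper bound.* Let $0=z_0<\dots<z_r$ be the distinct values of $F$, so that $r<(k+1)^n$. Let $\phi$ be continuous, with $\phi(0)=0$ and slope $K^{r-j}$ on $[z_{j-1},z_j]$. Since $F$ is monotone, $f=\phi\circ F$ satisfies $\Delta F\le\Delta f\le K^r\Delta F$.

Consider a square at $x$, naming its two pairs so that $F(x+u)\le F(x+v)$. The interval $[F(x+v),F(x+u+v)]$ lies to the right of $[F(x),F(x+u)]$, and by (1) it is at most $K$ times as long. Every slope of $\phi$ on the right interval is at most $1/K$ times every slope on the left one. Hence $\Delta_uf(x+v)\le\Delta_uf(x)$. This inequality is symmetric in $u$ and $v$, so $f$ is admissible. ∎

### 5.2 The Lower Bound

We build a long path along which one marginal gain of $F$ grows geometrically, while that of a global witness cannot grow. Each box will contain only short stretches of the path.

*Proof of the lower bound.* Let $V=[n]$. Write an assignment as $(y,\ell)$, where $y$ is an assignment on $[n-1]$ and $\ell$ is the label of element $n$, with $0$ meaning blank.

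**The path.** A *sweep* moves the labels of elements $1$ and $2$ through
$$(1,1),(2,1),(2,2),(3,2),\dots,(k,k),$$
forwards or backwards. Let the labels of elements $3,\dots,n-1$ follow a Gray code on $\{1,2\}^{n-3}$. Perform one sweep at each codeword, alternating directions. This produces distinct complete assignments $p_0,\dots,p_N$ on $[n-1]$, where
$$N=(2k-1)2^{n-3}-1\ge k2^{n-3}.$$
Each $e_j:=p_{j-1}\cap p_j$ has exactly one blank. The only path vertices containing $e_j$ are $p_{j-1}$ and $p_j$.

**The function.** Put $\lambda=K^{1/(4k)}$ and $H=\lambda^N$. Define $\psi$ and $w$ as follows.

| $y$ | $\psi(y)$ | $w(y)$ |
|---|---|---|
| $p_j$ | $j$ | $\lambda^j$ |
| $e_j$ | $j-1$ | $\lambda^{j-1}$ |
| any other complete assignment | $N$ | $1$ |
| any other assignment, with $d\ge1$ blanks | $-3^dN$ | $H$ |

The marginal gain of $\psi$ is $0$ on the steps from $e_j$ to $p_{j-1}$, and at least $1$ on all other steps. The bottom $y$ of a square has $d\ge2$ blanks, so
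$$\psi(y+u)+\psi(y+v)-\psi(y)-\psi(y+u+v)\ge(3^d-2\cdot3^{d-1}-1)N\ge1. \tag{7}$$
Since $1<\lambda<K$, we can choose $L\ge2H$ so large that
$$L+H\le\lambda L-H,\qquad\lambda L+H\le K(L-H). \tag{8}$$
Set
$$F(y,\ell)=L\big(\psi(y)-\psi(\emptyset)\big)+\mathbf 1[\ell\ne0]\,w(y).$$

**Local witnesses.** Fix an $m$-box $\Lambda$. It omits a label of element $1$, so it omits a vertex of every sweep. Each maximal run of consecutive path vertices in $\Lambda$ therefore has fewer than $4k$ vertices.

If a run ends at $p_t$, set $w_\Lambda=\lambda^t$ on its vertices and on every $e_j$ contained in one of them. Elsewhere in $\Lambda$, set $w_\Lambda=w$. Then $w\le w_\Lambda\le Kw$ and $1\le w_\Lambda\le H$.

Adding a pair to $y$ within $\Lambda$ never increases $w_\Lambda$. Indeed, if $y$ is not one of the $e_j$, then $w_\Lambda(y)=H$. If $y=e_j$, the new assignment is either a path vertex with the same value or an off-path complete assignment with value $1$.

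Define
$$f_\Lambda(y,\ell)=\lambda L\big(\psi(y)-\psi(\emptyset)\big)+\mathbf 1[\ell\ne0]\,w_\Lambda(y).$$
Squares involving element $n$ satisfy diminishing returns because $w_\Lambda$ is nonincreasing. The other squares do so by (7) and $\lambda L\ge2H$. The inequalities $0\le\Delta F\le\Delta f_\Lambda\le K\Delta F$ hold in each of three cases.

- At element $n$, the two gains are $w$ and $w_\Lambda$.
- On a step from $e_j$ to $p_{j-1}$, both gains are $0$.
- On any other step, $a:=\Delta\psi\ge1$. Then $|\Delta F-La|\le Ha$ and $|\Delta f_\Lambda-\lambda La|\le Ha$, so (8) applies.

Thus $F$ is $m$-locally $\varepsilon$-ADR.

**Global witnesses.** Suppose $f$ is admissible on the whole domain and $\Delta F\le\Delta f\le C\Delta F$. Put $D(y)=f(y,1)-f(y,0)$. Every zero gain of $F$ is a zero gain of $f$, so $D(e_j)=D(p_{j-1})$. Diminishing returns gives $D(p_j)\le D(e_j)$. Consequently
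$$K^{2^{n-5}}\le\lambda^N\le D(p_N)\le D(p_0)\le C.\qquad∎$$

## 6 Greedy Approximation Ratios Without a Global Witness

The total size (TS) constraint allows at most $B$ pairs. The individual size (IS) constraints allow at most $B_i$ pairs with label $i$, and we then put $B=\sum_iB_i$. Assume $1\le B\le n$. The greedy algorithms of Ohsaka and Yoshida [13] take $B$ steps, each adding a feasible pair of largest marginal gain in $F$.

**Theorem 6.1.** *Let $x$ be the greedy solution and $o$ any feasible assignment. Put $c=1$ for TS and $c=2$ for IS.*

1. *If $F$ is $1$-locally $\varepsilon$-ADR, then $F(o)\le(1+cK)F(x)$.*
2. *If $F$ is $1$-locally $\varepsilon$-AS and $\varepsilon\le\frac12$, then $F(o)\le(1+c+O(\varepsilon B))F(x)$, with an absolute implied constant.*

The first part gives exactly the ratios that [17] obtains from a global witness. The second matches theirs up to the constant multiplying $\varepsilon B$. The proof, in Appendix B, adapts the exchange argument of [13, 17] by changing the witness at each step.

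## 7 Conclusion and Discussion

The orthant characterization of $k$-submodularity fails under arbitrarily small multiplicative errors. A single witness loses exactly $kK^3$ in values in the worst case, and a doubly exponential factor in marginal gains. Greedy maximization avoids these losses, so the orthant-wise definitions are strictly weaker hypotheses that suffice for it.

Two questions remain open. First, the ground set in Theorem 4.1 is at least exponential in a power of $1/\varepsilon$. We do not know whether the distortion can approach $k$ when $\varepsilon$ is polynomially small in $n$. Second, a $1$-locally $\varepsilon$-ADR function is monotone and, by summing gains, $1$-locally $\varepsilon$-AS. Its value distortion is therefore at most $kK^2$, but we have not shown that this is tight for the smaller class.

## Appendix A: Proofs in Section 4

*Proof of Lemma 4.2.* By (2), the functions $u_i=\mathbf 1_{\omega_i}-1/q$ are orthogonal in $L^2(\mu)$ and have norm at most $1$. Since $\mu(\Lambda)=qm/k$,
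$$\langle u_i,\mathbf 1_\Lambda\rangle=\mu(\omega_i\cap\Lambda)-m/k .$$
By Bessel's inequality, the squares of these numbers sum to at most $\mu(\Lambda)\le q$. So at most $q/\delta^2=R$ of them are at least $\delta$. ∎

*Proof of Lemma 4.3.* Define
$$\Phi(A,J)=\mu(A\cup\omega_J)+b(J)-|J|,\qquad h_b(A)=\min\Big\{1,\ \min_{|J|\le\tau}\Phi(A,J)\Big\}.$$
For $|J|\le2\tau$, equation (2) and the choice of $q$ give
$$0\le|J|-\mu(\omega_J)\le\frac1q\binom{|J|}2\le\frac{\tau|J|}q\le\delta\,b(J).$$
Hence, for these $J$,
$$(1-\delta)\big[b(J)+\mu(A\setminus\omega_J)\big]\le\Phi(A,J)\le b(J)+\mu(A\setminus\omega_J). \tag{9}$$
A set with $|J|>\tau$ has $b(J)\ge2$ and does not affect $\operatorname{cov}_b$. So (9) gives the claimed approximation. It also shows that $\Phi(A,J)\ge1$ when $\tau<|J|\le2\tau$. Therefore
$$h_b(A)\le\Phi(A,J)\qquad\text{whenever }|J|\le2\tau. \tag{10}$$

Clearly $h_b$ is monotone. To prove submodularity, take sets $A$ and $A'$. If either has value $1$, the inequality follows from monotonicity and $h_b\le1$. Otherwise let $J$ and $J'$ attain their values. The function $\Phi$ is a coverage function plus a modular function, so it is jointly submodular in its two arguments. Thus
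$$h_b(A)+h_b(A')\ge\Phi(A\cap A',J\cap J')+\Phi(A\cup A',J\cup J').$$
By (10), the right side is at least $h_b(A\cap A')+h_b(A\cup A')$. ∎

*Proof of Lemma 4.5.* Let $S_{<t}$ be the part of $S$ in the cells before $t$. Let $d_{t,i}$ be the gain in $f$ from adding $\omega_i$, in cell $t$, to $S_{<t}$. Put
$$a=\frac1M\sum_{t,i}\mathbb E\,d_{t,i}.$$
Revealing the cells in order gives $\mathbb Ef(S)=\delta a$.

Let $T_i'$ be the part of $T_i$ in the cells that $S$ leaves blank. Then $S\cup T_i'$ is an assignment. Monotonicity and diminishing returns give
$$f(T_i')\le f(S\cup T_i')\le f(S)+\sum_{t\text{ blank in }S}d_{t,i}.$$
Cell $t$ is blank with probability $1-\delta$, independently of $d_{t,i}$. Take expectations, average over $i$, and apply Lemma 3.3 to the left side. This yields
$$(1-\delta)\frac1M\sum_if(T_i)\le\delta a+(1-\delta)a=a.$$
Multiplying by $\delta$ proves the lemma. ∎

## Appendix B: Proofs in Section 6

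*Proof of Theorem 6.1.* Let $x_0=\emptyset$, and let $x_j=x_{j-1}+u_j$ be the greedy iterates. Starting from $o_0=o$, we construct feasible assignments $o_j\supseteq x_j$.

Delete from $o_{j-1}$ its pair at the element of $u_j$, if there is one. If adding $u_j$ would still violate a size constraint, delete a pair outside $x_{j-1}$ that counts towards that constraint. Such a pair exists because $x_j$ is feasible. Call the result $o_j'$, and put $o_j=o_j'+u_j$.

Each step deletes at most $c$ pairs, and $x_{j-1}\subseteq o_j'$. Every pair in $o_{j-1}\setminus x_{j-1}$ is available to the algorithm at step $j$. Finally, $o_B=x$.

*Part 1.* By (1), the greedy rule and monotonicity,
$$F(o_{j-1})\le F(o_j)+cK\big(F(x_j)-F(x_{j-1})\big).$$
Summing over $j$ gives the claim.

*Part 2.* Let $f_j$ be the witness of an orthant containing $o_j$. Put
$$a_j=f_j(o_j),\qquad g_j=KF(x_j)-F(x_{j-1}),\qquad\gamma=K-1\le4\varepsilon .$$
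The local witnesses give $F(y)\le KF(y')$ whenever $y\subseteq y'$. Hence $g_j\ge0$, and for every $t\le B$,
$$\sum_{j\le t}g_j=F(x_t)+\gamma\sum_{j\le t}F(x_j)\le K(1+\gamma t)F(x). \tag{11}$$

By the greedy rule, every $u\in o_{j-1}\setminus x_{j-1}$ satisfies $\Delta_uf_{j-1}(x_{j-1})\le g_j$. Also $f_{j-1}(o_j')\le KF(o_j')\le Ka_j$. Diminishing returns for $f_{j-1}$ therefore gives
$$a_{j-1}\le Ka_j+cg_j, \tag{12}$$
$$a_{j-1}\le KF(x_{j-1})+Bg_j. \tag{13}$$

If $\gamma B\le1$, iterate (12), and use (11) and $a_B\le KF(x)$:
$$F(o)\le a_0\le K^{B+1}(1+c+c\gamma B)F(x)=(1+c+O(\gamma B))F(x).$$

If $\gamma B>1$, put $t=\lceil1/\gamma\rceil\le B$. Since $K\le3$, the sum in (11) is $O(F(x))$. So some $j\le t$ has $g_j=O(\gamma F(x))$. Apply (12) for the first $j-1$ steps and then apply (13). Since $K^{j-1}\le(1+\gamma)^{1/\gamma}\le e$,
$$F(o)\le e\Big(K^2F(x)+Bg_j+c\sum_{i<j}g_i\Big)=O(\gamma B)F(x).\qquad∎$$
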